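# The Price of a Public Coordinate Order in Code-Based Message Authentication: A Threshold at Tag Length $n^{5/9}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subset selector of Liu and Mahdavifar forms an authentication tag by reading $l_t$ secret coordinates of a length-$n$ binary codeword in a public order and masking them. They leave open how close the best code and order can bring its substitution probability $P_S$ to $2^{-l_t}$. We show that the answer is governed by $\Lambda=l_t^{9/4}/n^{5/4}$. Every nonzero binary linear code, in every order, has $P_S\ge 2^{-l_t}\exp(\tilde\Omega(\Lambda)-1)$, where tildes hide powers of $\ln(en/l_t)$. Conversely, if $n$ is a power of two, then first-order Reed–Muller subcodes of dimension at most $\log_2(n/l_t)$ can be ordered so that $P_S\le\sqrt n\,2^{-l_t}\exp(\tilde O(\Lambda))$. Other linear codes achieve a bound of this form for every dimension up to $n(l_t/n)^{7/2}$. Hence, on these Reed–Muller subcodes, a public order need cost only $O(\log n)$ bits of security for $l_t\le n^{5/9-\epsilon}$, whereas it costs $n^{\Omega(1)}$ bits on every code for $l_t\ge n^{5/9+\epsilon}$.

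## I. Introduction

Authentication codes protect a message against an adversary of unlimited computing power [1], [2]. Liu and Mahdavifar [3], [4] build them from binary linear codes. The key selects $l_t$ coordinates of the codeword of the source, and the tag consists of the selected bits plus a one-time mask. The mask makes the impersonation probability optimal. What remains is the substitution probability $P_S\ge2^{-l_t}$, which we measure by the *loss*

$$\Delta:=\ln\bigl(2^{l_t}P_S\bigr).$$

Of the three selection rules in [4], the *subset selector* has the shortest key, because it reads the coordinates in a public order. Keeping the order secret takes $\log_2(l_t!)$ more key bits. The subset selector is also the only rule for which [4] gives no closed form for $P_S$, and finding its best code and order is posed there as a future direction.

We prove a lower bound on $\Delta$ for all codes and orders, and we give constructions with the same exponent. Throughout, $l_s$ is the source dimension and

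$$\Lambda:=\frac{l_t^{9/4}}{n^{5/4}},\qquad \ell:=\ln\frac{en}{l_t}.$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Table I.** Bounds on the loss of the subset selector.

| Result | Code and order | Bound |
|---|---|---|
| [4, Sec. V-A] | all | lower bound, which is $O(1)$ for balanced codes with $l_t\le n/2$ |
| [4, Sec. IV-B] | all | upper bound, which is at least $l_t\ln2-\ln(l_t+1)$ |
| Theorem 8 | all | $\Delta\ge c\Lambda/\ell^7-1$ |
| Theorem 7 | reordered Reed–Muller subcode, $l_s\le\log_2(n/l_t)$ | $\Delta\le C\Lambda\ell^5+\frac12\ln n$ |
| Theorem 12 | some linear code, $l_s\le n(l_t/n)^{7/2}$ | $\Delta\le C\Lambda\ell^6+\frac12\ln n$ |

### A. Related Work

The upper bound of [4] is exact for the worst order, and its lower bound is the value under a secret order. An exhaustive search in [4, Sec. VII-A] shows that no order of the $(8,3)$ Reed–Muller (RM) subcode meets this lower bound for $2\le l_t\le6$. The growth of the gap with $n$ is not determined there.

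For a single codeword, the problem concerns the most frequent subsequence of a prescribed length. Fang [5] studies the version with unrestricted length, where averaging gives $(3/2)^{n-o(n)}$ occurrences in every binary word. Bukh and Saatashvili [6] determine the asymptotics of that version for large alphabets. Jeong and Pernice [7] and Sun [8] study the information carried by random subsequences of a *random* word. At retention probability $p$, its rate is $\Theta(p^3)$ [8]. Our lower bound must hold for every word, and our upper bound for every pattern.

Several ingredients are borrowed. Supermultiplicativity of subsequence counts is used in [5]. Coarse block sums appear in [7] and [8], and quantized starting positions appear in [8]. The choice of signs in Section V is Littlewood's argument for bilinear forms [9]. Section IV uses the small-gain and passivity methods of feedback theory [10], with a factorization of the perturbation in the manner of Kato [11].

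### B. Our Contributions

- *A limit for every code.* Every binary word has a pattern whose probability exceeds $2^{-l_t}$ by a factor of at least $\exp(c\Lambda/\ell^7-1)$. Thus, for $n^{5/9+\epsilon}\le l_t\le n/2$, every public order of a balanced code is worse than a secret order by a factor $\exp(n^{\Omega(1)})$.
- *A matching order.* For RM subcodes with $l_s\le\log_2(n/l_t)$, a periodic arrangement of shuffled blocks matches this loss, up to powers of $\ell$ and an additive $\frac12\ln n$.
- *Positive rate.* The same exponent is achievable for $l_s\le n(l_t/n)^{7/2}$. For a small fixed ratio $p=l_t/n$ and $n\to\infty$, the least loss per tag bit is therefore $p^{5/4+o(1)}$, and codes of positive rate attain it.

Section II fixes the notation. Section III describes the order, and Section IV analyzes it. Section V proves the lower bound. Section VI treats larger dimensions, and Section VII concludes.

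## II. Preliminaries

### A. The Subset Selector

Let $\mathbf G\in\mathbb F_2^{l_s\times n}$ have full row rank, with $l_s\ge1$ and $1\le l_t<n$. The key is a uniform $l_t$-subset of the coordinates together with an independent uniform mask. The tag of $\mathbf s$ is the mask plus the selected bits of $\mathbf{sG}$, read from left to right.

We write the bits $0,1$ as the signs $+1,-1$. A word is *balanced* if its sum is zero, and a code is balanced if all its nonzero codewords are. Let $\binom{\mathbf v}{\mathbf t}$ count the occurrences of $\mathbf t$ as a subsequence of $\mathbf v$, and put

$$\Delta_l(\mathbf v):=\ln\max_{|\mathbf t|=l}\ 2^l\binom{\mathbf v}{\mathbf t}\Big/\binom{|\mathbf v|}{l}\ \ge0 .$$

An observed tag is independent of the subset, and the mask cancels between two tags. Consequently [4, Sec. IV-A],

$$\Delta=\max_{\mathbf s\ne\mathbf 0}\Delta_{l_t}(\mathbf{sG}).\tag{1}$$

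### B. Independent Retention

Let $0<p\le1/2$, $q=1-p$, and $L=\ln(1/p)$. We call $p$ *small* if $p\le p_0$, for a sufficiently small absolute constant $p_0$. Retain each symbol of $\mathbf v$ independently with probability $p$, and define

$$\Phi(\mathbf v,\mathbf t):=2^{|\mathbf t|}\Pr\{\text{the retained word is }\mathbf t\},\qquad \Phi(\mathbf v):=\max_{\mathbf t}\Phi(\mathbf v,\mathbf t).$$

The maximum is over patterns of all lengths.

**Lemma 1 (Basic properties).** Let $\mathbf u,\mathbf v$ be words, and let $d=|\mathbf v|$.

(a) $1/(d+1)\le\Phi(\mathbf v)\le e^{pd}$, and $\Phi(\mathbf v,\mathbf t)\le1$ if $|\mathbf t|\ge6pd$.

(b) $\Phi(\mathbf u)\Phi(\mathbf v)\le\Phi(\mathbf{uv})\le(d+1)\Phi(\mathbf u)\Phi(\mathbf v)$.

(c) If $6pd\le l\le d$, then $\Delta_l(\mathbf v)\ge\ln\Phi(\mathbf v)$.

(d) If $l=pd\geq 1$, then $e^{\Delta_l(\mathbf v)}\le\sqrt{8l}\,\max_{|\mathbf t|=l}\Phi(\mathbf v,\mathbf t)$.

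*Proof.* (a) Some retained length $j$ has probability at least $1/(d+1)$, and there are $2^j$ patterns of that length. Also, for $|\mathbf t|=j$, we have $\Phi(\mathbf v,\mathbf t)\le\binom dj(2p)^jq^{d-j}$. This is at most $(1+p)^d$ and at most $(2epd/j)^j$.

(b) We have $\Phi(\mathbf{uv},\mathbf t)=\sum_{\mathbf t=\mathbf t'\mathbf t''}\Phi(\mathbf u,\mathbf t')\Phi(\mathbf v,\mathbf t'')$, with at most $d+1$ nonzero terms.

(c) A uniform $j$-subset of a uniform $l$-subset is uniform, and subsampling a uniform pattern gives a uniform pattern. Hence, $\Delta_j\le\Delta_l$ for $j\le l$. This gives $\Phi(\mathbf v,\mathbf t)\le e^{\Delta_l(\mathbf v)}$ for $|\mathbf t|\le l$, and (a) covers longer patterns.

(d) The retained length equals $l$ with probability at least $1/\sqrt{8l}$ [12, Ch. 10, Lem. 7]. ∎

Let $S_1<S_2<\cdots$ be the retained positive integers, with $S_0=0$. Their increments are independent and geometric with mean $1/p$. For an infinite word $x$, a position $a$, and a pattern of length $J$, define

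$$Z_a(\mathbf t):=\mathbb E\prod_{j=1}^J(1+t_jx_{a+S_j}).$$

This is $2^J$ times the probability that the first $J$ symbols retained after $a$ spell $\mathbf t$. Inclusion of events gives, for all $d$ and $d'$,

$$\Phi(x_{a+1}\cdots x_{a+d},\mathbf t)\le Z_a(\mathbf t)\le\sum_{i=0}^{d'}\Phi(x_{a+1}\cdots x_{a+i})+2^J\Pr\{S_J>d'\}.\tag{2}$$

A *factor* of $x$ is a string of consecutive symbols.

## III. The Proposed Coordinate Order

Let $p=l_t/n$ be small. Define $b_0$, $N$, and $W$ as the largest powers of two satisfying

$$b_0\le\frac1p,\qquad N\le\frac{p^{-3/2}}{L^{3}},\qquad W\le\frac{\sqrt{pN}}{pL^2}.$$

With $T=pN$ and $w=pW$, we have

$$pT^2\le L^{-6},\qquad w^2\le TL^{-4},\qquad \lambda:=\frac{2pL}{w}\le Cp^{5/4}L^{9/2}.\tag{3}$$

A *frame* consists of consecutive blocks of lengths

$$b_0,\ b_0,\ 2b_0,\ 4b_0,\ \dots,\ W/2 .$$

It has length $W$ and at most $L$ blocks. A *period* consists of $N/W$ frames.

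**Construction 2 (Shuffled dyadic blocks).** Let $2^{l_s}\le1/p$. In each block of one period, list all vectors of $\mathbb F_2^{l_s}$ equally often and in uniformly random order, independently across blocks. Repeat this period, and take the first $n$ vectors as the columns of $\mathbf G$.

If $n$ is a power of two, then the first $n$ positions form whole blocks, so every vector is a column equally often. The code is then a reordering of the *first-order RM subcode* generated by $l_s$ coordinate functions [4, Sec. VI-A].

For each fixed $\mathbf s\neq\mathbf 0$, the codeword $\mathbf{sG}$ is a prefix of a *random block word*. By this we mean an $N$-periodic word whose blocks within one period are independent and uniform among balanced words.

## IV. Analysis of the Proposed Order

There are too many patterns for a union bound. Instead, we isolate spectral conditions on the word that do not involve the pattern. We then show deterministically that they control every pattern.

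### A. Regular Words

For functions on $\mathbb Z_N$, let $\langle f,g\rangle=N^{-1}\sum_i\overline{f(i)}g(i)$. Put $z_k=e^{2\pi\mathrm ik/N}$, $e_k(i)=z_k^i$, and $\hat x(k)=\langle e_k,x\rangle$. Frequencies are represented in $(-N/2,N/2]$ and ordered as $0\prec1\prec-1\prec2\prec\cdots$. Let $\mathcal H$ be the space of mean-zero functions.

The operator $Gf(i)=\mathbb Ef(i+S_1)$ has eigenvectors $e_k$ and eigenvalues $g_k=pz_k/(1-qz_k)$. For $\zeta=e^{\mathrm i\alpha}$ with $|\alpha|\le\pi$, the operator $K=\zeta G(I-\zeta G)^{-1}$ on $\mathcal H$ has eigenvalues

$$K_k=\frac{p\zeta z_k}{1-\beta z_k}\quad(k\ne0),\qquad \beta:=q+p\zeta .$$

Define

$$\nu:=\min\{w,1/|\alpha|\}\ge1/\pi,\qquad s_k:=\min\{1,w^2k^2/T^2\},\qquad\kappa:=-\frac{N\arg\beta}{2\pi}.$$

Note that $s_{k-j}\le4s_k$ when $k\succ j$. We call $k$ *resonant* if $|k-\kappa|<1$. At most two frequencies are resonant.

**Lemma 3 (Kernel estimates).** For all $\alpha$ and $k\ne0$, we have $|K_k|\le T^2/|k|$ and $s_k|K_k|\le C\nu^2$. Moreover, with sums over $k\ne0$,

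$$\sum_k s_k|K_k|\le CTL,\qquad\sum_{k\text{ nonresonant}}s_k|K_k|^2\le CT\nu^2,\qquad\sum_k|k|s_k|K_k|^2\le CT^2\nu^2L .\tag{4}$$

The proof is in Appendix A. Next, let

$$Q_j:=\sum_{k\succ j}\hat x(j-k)K_k\hat x(k).$$

In particular, $Q_0=\langle x,Kx\rangle$ for $x\in\mathcal H$.

**Definition 4 (Regular word).** An $N$-periodic word $x\in\mathcal H$ is *regular* if the following hold for all $\alpha$.

1. $|\hat x(k)|^2\le CLs_k/N$ for all $k$.
2. $\operatorname{Re}Q_0\le\lambda-cp\nu/w$.
3. $|Q_j|\le CLp\nu/\sqrt T$ whenever $N/W$ does not divide $j$, and likewise with $\overline{K_k}$ in place of $K_k$.

**Lemma 5 (Random block words are regular).** For suitable constants in Definition 4 and small $p$, a random block word is regular with probability at least $1-p^2$.

The proof is in Appendix B. The dyadic block lengths supply the negative term in condition 2, which will absorb all higher-order effects.

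### B. A Bound for Every Pattern

**Proposition 6.** If $p$ is small and $x$ is regular, then $Z_a(\mathbf t)\le2Te^{2\lambda|\mathbf t|}$ for all $a$ and $\mathbf t$.

*Proof.* *Step 1: Factorization.* Let $X$ be multiplication by $x$ followed by projection onto $\mathcal H$. In the basis $(e_k)_{k\ne0}$, it has the Hermitian matrix $\hat x(k-j)$, whose diagonal is zero. Define

$$\Gamma:=\operatorname{diag}\bigl(\sqrt{|k|}/T\bigr),\qquad B_{kj}:=\frac{LT}{\sqrt{|j|}}\,\hat x(k-j)\,\mathbf 1\{k\succ j\}.$$

Then $X=L^{-1}(B\Gamma+\Gamma B^*)$. Equivalently, $X=L^{-1}U\Sigma U^*$, where $U=[\Gamma\ \ B]:\mathcal H^2\to\mathcal H$ and $\Sigma$ swaps the two components.

Lemma 3 gives $\||K|^{1/2}\Gamma\|\le1$. By condition 1, (3), and (4), the Hilbert–Schmidt norm satisfies

$$\||K|^{1/2}B\|_{\mathrm{HS}}^2\le\sum_{j\ne0}\frac{L^2T^2}{|j|}\cdot\frac{CL}N\sum_ks_k|K_k|\le CpT^2L^5\le1 .$$

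The same facts give

$$\|\Gamma Kx\|^2\le CL^2p\nu^2/T\le p\nu/w,\qquad |Q_j|\le CpL^2\ \text{ for all }j.$$

We use the last bound for the multiples of $N/W$, which contribute at most $CLw/T$ to $\sum1/|j|$. For the other $j$, we use condition 3. Since $\nu^2+w\le C\nu w$,

$$\|B^*Kx\|^2=L^2T^2\sum_{j\neq0}\frac{|Q_j|^2}{|j|}\le CL^7p^2T^2\,\frac{\nu^2+w}{T}\le\frac{C}{L^3}\cdot\frac{p\nu}w .$$

These estimates also hold for $K^*$. Hence, for every $\alpha$,

$$\|U^*KU\|\le2,\qquad\|U^*Kx\|^2\le\frac{2p\nu}w,\qquad\|U^*K^*x\|^2\le\frac{2p\nu}w.\tag{5}$$

*Step 2: Recursion.* Write the pattern as $(t_{J-1},\dots,t_0)$, and put $t_j=0$ for $j\ge J$. Let $F_0=1$ and $F_{j+1}=G[(1+t_jx)F_j]$, so that $Z_a(\mathbf t)=F_J(a)$. Decompose $F_j=f_j+\delta_j$, where $f_j$ is the mean and $\delta_j\in\mathcal H$. Set

$$u_j=t_jf_j,\qquad o_j=\langle x,\delta_j\rangle,\qquad y_j=L^{-1}t_j\Sigma U^*\delta_j .$$

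The numbers $u_j$ and $o_j$ are real, and

$$f_{j+1}=f_j+t_jo_j,\qquad\delta_{j+1}=G(\delta_j+u_jx+Uy_j).$$

We have $\delta_0=0$, and $\delta_j$ decays geometrically after time $J$. With $\tilde u=\sum_ju_j\zeta^j$, and similarly for the other sequences, it follows that

$$\tilde\delta=K(\tilde ux+U\tilde y),\qquad\tilde o=Q_0\tilde u+\langle U^*K^*x,\tilde y\rangle.\tag{6}$$

*Step 3: Energy estimate.* Norms of sequences are $\ell^2$ norms over $j\ge0$. Let

$$\mathcal D^2:=\int_{-\pi}^{\pi}\frac{p\nu}w\,|\tilde u|^2\,\frac{d\alpha}{2\pi}\ \le\ p\|u\|^2 .$$

Since $|t_j|\le1$, Parseval's identity, (5), and (6) give

$$L\|y\|\le\|U^*\delta\|\le\sqrt2\,\mathcal D+2\|y\| .$$

Thus, $\|y\|\le2\mathcal D/L$. By condition 2 and the Cauchy–Schwarz inequality,

$$\sum_ju_jo_j\le\lambda\|u\|^2-c\mathcal D^2+\sqrt2\,\mathcal D\|y\|\le\lambda\|u\|^2 .$$

Also, $\|o\|\le CpL^2\|u\|+\sqrt{2p}\,\|y\|\le CpL^2\|u\|$, so $\|o\|^2\le\lambda\|u\|^2$. Summing $f_{j+1}^2-f_j^2=2u_jo_j+t_j^2o_j^2$ yields

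$$f_J^2\le1+3\lambda\sum_{j<J}f_j^2 .$$

This holds for patterns of every length, so induction on $J$ gives $f_J^2\le(1+3\lambda)^J$.

Finally, for $J\ge1$, the function $F_J$ is the image under $G$ of a nonnegative function with mean $f_J$. Every transition probability of $G$ on $\mathbb Z_N$ is at most $p/(1-q^N)\le2p$. Hence, $F_J(a)\le2pNf_J\le2Te^{2\lambda J}$. ∎

**Theorem 7 (Reordered RM subcodes).** Let $n$ be a power of two and $1\le l_s\le\log_2(n/l_t)$. Some coordinate order of the first-order RM subcode of length $n$ and dimension $l_s$ satisfies

$$P_S\le\sqrt n\;2^{-l_t}\exp\bigl(C\Lambda\ell^5\bigr).$$

If $l_t/n$ is small, Construction 2 gives such an order with probability at least $1-l_t/n$.

*Proof.* Let $p=l_t/n$, so that $\Lambda=l_tp^{5/4}$. If $p>p_0$, the claim follows from $P_S\le1$. Otherwise, there are fewer than $1/p$ nonzero codewords. By Lemma 5, all are prefixes of regular words with probability at least $1-p$. Then (1), Lemma 1(d), (2), and Proposition 6 give

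$$e^\Delta\le2T\sqrt{8l_t}\,e^{2\lambda l_t}.$$

By (3), we have $2T\sqrt{8l_t}\le\sqrt{l_t/p}=\sqrt n$ and $2\lambda l_t\le C\Lambda\ell^5$. ∎

## V. Analysis of Arbitrary Codes and Orders

**Theorem 8 (Universal lower bound).** For $1\le l_t<n$, every $\mathbf v\in\{\pm1\}^n$ satisfies $\Delta_{l_t}(\mathbf v)\ge c\Lambda/\ell^7-1$. Hence, every binary linear code with $l_s\ge1$, in every order, has

$$P_S\ge2^{-l_t}\exp\bigl(c\Lambda/\ell^7-1\bigr).$$

The theorem follows from a statement at a single length.

**Proposition 9.** Let $p$ be small and $n_1=\lceil L^7p^{-9/4}\rceil$. Every word $\mathbf u$ of length $n_0\in[n_1,2n_1]$ has $\Phi(\mathbf u)\ge e$.

*Proof of Theorem 8.* Take $p=\min\{l_t/(6n),p_0\}$. If $n\ge n_1$, cut $\mathbf v$ into $\lfloor n/n_1\rfloor$ words with lengths in $[n_1,2n_1]$. Proposition 9 and Lemma 1(b),(c) give $\Delta_{l_t}(\mathbf v)\ge\lfloor n/n_1\rfloor$. This inequality is trivial for $n<n_1$. Finally, $n/n_1\ge c\Lambda/\ell^7$. ∎

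To prove Proposition 9, we assume that $\Phi(\mathbf u)<e$ and try three attacks. The failure of the first two forces the local sums of $\mathbf u$ to be much smaller than those of a random word. The third exploits this excess of balance.

### A. Reduction to Segment Sums

Let $x$ be the periodic extension of $\mathbf u$. A factor $\mathbf v$ of length at most $n_0$ lies in $\mathbf{uu}$. Hence, Lemma 1(a),(b) and $n_0\le p^{-3}$ give

$$\Phi(\mathbf v)\le e^2(2n_0+1)^3\le e^{10L}.$$

For $J\le pn_0/3$, Markov's inequality gives $2^J\Pr\{S_J>n_0\}\le4^J(1-p/2)^{n_0}\le1$. Thus, by (2),

$$Z_a(\mathbf t)\le e^{14L}\qquad\text{for all $a$ and all }|\mathbf t|\le pn_0/3.\tag{7}$$

Next, let a factor $\mathbf v$ have length $d\le p^{-2}$ and sum $\sigma$. Summing $\Phi(\mathbf v,\mathbf t)$ over the patterns made only of its majority symbol gives

$$(1+p)^{(d+|\sigma|)/2}(1-p)^{(d-|\sigma|)/2}\ge e^{p|\sigma|-1}.$$

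There are at most $d+1$ nonzero terms, so

$$p|\sigma|\le CL.\tag{8}$$

Put $m_0=\lceil L^4p^{-1/4}\rceil$ and $D=m_0/p$. For an integer $m\in[m_0,L^2m_0]$, define the cut points $A_b=S_{b(m+1)}$. *Segment* $b$ consists of the $d_b=A_b-A_{b-1}-1$ positions strictly between $a+A_{b-1}$ and $a+A_b$. We use the first

$$B_m:=\Bigl\lfloor\frac{pn_0}{3(m+1)}\Bigr\rfloor\ge\frac{pn_0}{4m}$$

segments. Given the cut points, their retained positions are independent uniform $m$-subsets.

By the Chernoff bound, $d_b\notin[m/(2p),2m/p]$ has probability at most $e^{-cm}$. Hence, all $B_m$ lengths lie in this interval with probability at least $1/2$. Let $\mathbf E$ denote expectation conditioned on that event. The $d_b$ remain i.i.d. under this conditioning. Let $\sigma_b$ be the sum of $x$ over segment $b$, and put

$$\mu_b:=\frac{m\sigma_b}{d_b},\qquad\mathcal E_b(a):=\mathbf E\mu_b^2,\qquad\bar{\mathcal E}(m):=\operatorname*{avg}_{a\in\mathbb Z_{n_0}}\mathcal E_b(a).$$

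The last quantity does not depend on $b$. By (8), $|\mu_b|\le CL$.

Given the cut points, consider the expected product of the $m$ factors that segment $b$ contributes to $Z_a$. Denote it by $R_b^\tau$ if the pattern equals $\tau\in\{\pm1\}$ on all $m$ entries. For even $m$, denote it by $R_b^0$ if these entries form a uniformly random balanced word.

**Lemma 10 (One segment).** On the conditioning event,

$$\ln R_b^\tau\ge\tau\mu_b-\frac{2\mu_b^2}m-Cpm,\qquad\ln R_b^0\ge\frac p4-\frac{\mu_b^2}m .$$

*Proof.* Drop the index $b$. Sampling without replacement gives

$$R^\tau=\prod_{k=0}^{m-1}\frac{d+\tau\sigma-2k}{d-k},\qquad R^0=\prod_{k=0}^{m/2-1}\Bigl(1-\frac{\sigma^2}{(d-2k)^2}\Bigr)\frac{d-2k}{d-2k-1}.$$

Here, $|\sigma|/d\le CL/m$ and $p/2\le m/d\le2p$. Each factor of $R^\tau$ is at least $1+y$ with $y=(\tau\sigma-2k)/d$, and $\ln(1+y)\ge y-y^2$. Each factor of $R^0$ has logarithm at least $1/d-2\sigma^2/d^2$. Summing proves both bounds. ∎

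An attack chooses disjoint groups of segments and an independent random pattern for each group. All remaining entries, including those at the cut points, are independent uniform signs, so their factors average to one. Let $R_g$ be the expected contribution of group $g$ given the cut points. By (7) and Jensen's inequality,

$$\sum_g\mathbf E\ln R_g\le\ln\mathbf E\prod_gR_g\le15L.\tag{9}$$

The attack may depend on $a$.

Below, $\theta$ ranges over the multiples of $2\pi/n_0$ in $(-\pi,\pi]$, and $\hat x(\theta)=n_0^{-1}\sum_ix_ie^{-\mathrm i\theta i}$. Parseval's identity gives

$$V(d):=\operatorname*{avg}_a(x_{a+1}+\dots+x_{a+d})^2=\sum_\theta|\hat x(\theta)|^2\frac{\sin^2(d\theta/2)}{\sin^2(\theta/2)},\qquad\bar{\mathcal E}(m)=\mathbf E\Bigl[\frac{m^2}{d_1^2}V(d_1)\Bigr].\tag{10}$$

### B. Independent Signs Control High Frequencies

A fair random sign, held constant on segment $b$, gives

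$$\ln\frac{R_b^++R_b^-}2\ge\ln\cosh\mu_b-\frac{2\mu_b^2}m-Cpm\ge\frac{c\mu_b^2}L-Cpm .$$

Call $(a,b)$ *heavy* if $\mathcal E_b(a)>C_1Lpm$, where $C_1$ is a large constant. For a heavy pair, the expectation of the right-hand side is at least $c\mathcal E_b(a)/L$. Applying (9) with each heavy segment as a group yields

$$\sum_{b:\,(a,b)\text{ heavy}}\mathcal E_b(a)\le CL^2,\qquad\text{and hence}\qquad\bar{\mathcal E}(m)\le C_1Lpm+\frac{CL^2}{B_m}\le CLpm.\tag{11}$$

By (10), $\mathbf EV(d_1)\le CLm/p$. Since $V(d)\le d^2$, the Cauchy–Schwarz inequality shows that the excluded lengths contribute at most $C(m/p)^2e^{-cm}\le1$ to the unconditional expectation. Thus, $\mathbb EV(S_{m+1}-1)\le CLm/p$.

We sum this over $m_0\le m\le8m_0$. For $2D\le d\le4D$,

$$\sum_m\Pr\{S_{m+1}-1=d\}=p\Pr\{m_0\le\mathrm{Bin}(d,p)\le8m_0\}\ge p/2 .$$

Therefore, $\sum_{2D\le d\le4D}V(d)\le CLD^2$. Summing a geometric series shows that the average of $\sin^2(d\theta/2)$ over these $d$ is at least $c$ when $|\theta|>1/(10D)$. We conclude that

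$$\sum_{|\theta|>1/(10D)}\frac{|\hat x(\theta)|^2}{\theta^2}\le CLD.\tag{12}$$

### C. Correlated Signs Control Low Frequencies

We claim that

$$\mathcal A:=\sum_{|\theta|\le1/(10D)}|\hat x(\theta)|^2\le\frac1{L^2D}.\tag{13}$$

Take $m=m_0$ and $M=\lceil L^{-3/2}p^{-1/4}\rceil$, so that

$$pm^2M^2\ge L^5,\qquad m/M\ge cL^{11/2}.\tag{14}$$

*Epoch* $r$ consists of the $m$ segments with $rm<b\le(r+1)m$. We use the epochs with $M^2\le r<2M^2$, which are available because $2M^2m\le B_m$. The point is that an epoch offers $m$ signs to choose, but has only about $M\ll m$ likely alignments with $x$.

Let $I_r=\lfloor A_{rm}/D\rfloor$, and let $\pi_i$ be the conditional probability that $I_r=i$. Without conditioning, $A_{rm}=S_J$ with $J\asymp M^2m^2$. Its standard deviation is at most $CMD$. By Fourier inversion, its point probabilities are at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}(1+c\theta^2/p^2)^{-J/2}\,d\theta\le\frac{Cp}{\sqrt J}\le\frac C{MD}.$$

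Conditioning at most doubles probabilities. With Chebyshev's inequality, we obtain

$$\max_i\pi_i\le C/M,\qquad\sum_i\pi_i^2\ge c/M .$$

For $b$ in epoch $r$, define

$$h_b(a):=\sum_i\bigl(\mathbf E[\mu_b\mathbf 1\{I_r=i\}]\bigr)^2\le\frac CM\,\mathcal E_b(a),\tag{15}$$

where the inequality is Cauchy–Schwarz.

To bound $h_b$ from below, write $\mathbf E[\mu_b\mathbf 1\{I_r=i\}]=m\pi_i\,\mathbb Ex_{a+Y}$. Here, $Y$ is the offset of a uniform position in segment $b$, given $I_r=i$, and its law does not depend on $a$. It is the sum of $A_{rm}$, fewer than $m$ independent increments, and an offset within the segment. These three parts have standard deviations at most $D$, $2D$, and $2D$, since each increment has variance at most $2(m+1)/p^2$. Hence, $|\mathbb Ee^{\mathrm i\theta Y}|\ge1/2$ for $|\theta|\le1/(10D)$. By Parseval's identity,

$$\operatorname*{avg}_ah_b(a)\ge cm^2\mathcal A/M .$$

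Suppose that (13) fails. Then the average of $h_b(a)$, over $a$ and the $M^2m$ segments in use, is at least $cpm/(ML^2)$. By (11), (14), and (15), heavy pairs contribute at most

$$\frac{CL^2}{M^3m}\le\frac{Cpm}{ML^3}$$

to this average. All other pairs have $h_b(a)\le CLpm/M$. It follows that

$$\operatorname*{avg}_{a,b}\sqrt{h_b(a)}\ge c\sqrt{\frac{pm}{ML^5}}.\tag{16}$$

Fix $a$ and an epoch $r$, and let $b$ range over that epoch. Khintchine's inequality states that $\mathbb E|\sum_i\varepsilon_ia_i|\ge c(\sum_i a_i^2)^{1/2}$ for independent uniform signs $\varepsilon_i$. Hence, some choice of signs satisfies

$$\sum_b\bigl|\mathbf E[\varepsilon_{I_r}\mu_b]\bigr|\ge c\sum_b\sqrt{h_b(a)}.$$

Let $\tau_b\in\{\pm1\}$ be the sign of $\mathbf E[\varepsilon_{I_r}\mu_b]$. Then $\mathbf E|\sum_b\tau_b\mu_b|\ge c\sum_b\sqrt{h_b(a)}$.

Use the epochs as groups. In each, choose the segment signs $(\tau_b)$ or $(-\tau_b)$ with equal probability. Lemma 10 gives

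$$\ln R_g\ge\ln\cosh\Bigl(\sum_b\tau_b\mu_b\Bigr)-\sum_b\Bigl(\frac{2\mu_b^2}m+Cpm\Bigr).$$

Now average over $a$ and $r$. The function $\ln\cosh$ is even, convex, and increasing on $[0,\infty)$. Thus, (9), (11), (14), and (16) imply

$$\ln\cosh\Bigl(c\sqrt{\frac{pm^3}{ML^5}}\Bigr)\le\frac{15L}{M^2}+2\bar{\mathcal E}(m)+Cpm^2\le Cpm^2 .$$

The right-hand side tends to zero with $p$, and $\ln\cosh y\ge c\min\{y^2,1\}$. Hence, $m/M\le CL^5$. This contradicts (14) and proves (13).

### D. Balanced Patterns Complete the Proof

*Proof of Proposition 9.* Choose an even $m\in[L^{3/2}m_0,2L^{3/2}m_0]$. For $d\le2m/p\le4L^{3/2}D$, equations (10), (12), and (13) give

$$V(d)\le d^2\mathcal A+CLD\le CLD .$$

Thus, $\bar{\mathcal E}(m)\le Cp^2LD\le Cpm/\sqrt L$.

Use an independent balanced pattern on every segment. By Lemma 10,

$$\operatorname*{avg}_a\mathbf E\ln R_b^0\ge\frac p4-\frac{Cp}{\sqrt L}\ge\frac p8 .$$

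Then (9) gives $pB_m/8\le15L$, so $n_0\le CLm/p^2\le CL^{13/2}p^{-9/4}$. For small $p$, this contradicts $n_0\ge L^7p^{-9/4}$. ∎

Theorem 8 also improves the base of the averaging bound in the problem of [5].

**Corollary 11 (Most frequent subsequence).** There is an absolute constant $c>0$ such that, for all large $n$, every binary word of length $n$ contains some word as a subsequence in at least $(3/2+c)^n$ ways.

*Proof.* Take $l_t=\lfloor n/3\rfloor$. Then $\binom n{l_t}2^{-l_t}=(3/2)^{n-o(n)}$, and Theorem 8 supplies a further factor $e^{\Omega(n)}$. ∎

## VI. Larger Source Dimensions

Construction 2 needs every column to fit into the shortest block. For longer sources, we allow a codeword to be constant on a few blocks.

**Theorem 12 (Longer sources).** If $l_t<n$ and $1\le l_s\le n(l_t/n)^{7/2}$, then some binary linear $(n,l_s)$ code satisfies

$$P_S\le\sqrt n\;2^{-l_t}\exp\bigl(C\Lambda\ell^6\bigr).$$

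*Proof.* As in Theorem 7, we may assume that $p=l_t/n$ is small. Modify Construction 2 as follows. For a block of length $b=2^r$, draw an independent uniform matrix $\mathbf A\in\mathbb F_2^{l_s\times r}$. List the columns $\mathbf{Az}$, with $\mathbf z\in\mathbb F_2^r$ in uniformly random order. Divide the $n$ coordinates into sections of length $N'=\lceil p^{-9/4}\rceil$, the last possibly shorter. Fill each section from an independent copy of this periodic construction.

Fix $\mathbf s\ne\mathbf 0$. The vector $\mathbf{sA}$ is zero with probability $1/b$, and otherwise it produces a uniform balanced block. Thus, a section of $\mathbf{sG}$ arises from a random block word $x$ by overwriting some blocks with $+1$. A block of length $b$ is overwritten with probability $1/b$.

For the resulting section $\mathbf v$, let $\xi=\ln((N'+1)\Phi(\mathbf v))$. By Lemma 1(a), $0\le\xi\le\Xi:=2pN'$.

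Suppose that $x$ is regular. By Lemma 1(a), (2), and Proposition 6, each factor $\mathbf v'$ of $x$ has $\Phi(\mathbf v')\le2Te^{12\lambda p|\mathbf v'|}$. Cut $\mathbf v$ at both ends of every occurrence of an overwritten block. Lemma 1(a),(b) gives

$$\xi\le12\lambda pN'+CL+\sum_{\text{overwritten occurrences}}(pb+CL).$$

The section meets at most $2LN'/W$ block occurrences. Since $b\ge1/(2p)$, each adds at most $CpL$ to the expectation of the sum. Irregular words add at most $p^2\Xi\le1$ to $\mathbb E\xi$. By (3), we obtain $\mathbb E\xi\le CL^6$.

The sections are independent, and $\mathbb Ee^{\xi/\Xi}\le\exp(2\mathbb E\xi/\Xi)$. By Markov's inequality,

$$\Pr\Bigl\{\sum\xi>2\sum\mathbb E\xi+\Xi l_s\Bigr\}\le e^{-l_s}<2^{-l_s}.$$

Hence, some matrix avoids this event for all $\mathbf s\ne\mathbf 0$. The hypothesis gives $\Lambda\ge1$ and $\Xi l_s\le4\Lambda$, and there are at most $2\Lambda$ sections. By Lemma 1(b),(d) and $8l_t\le n$,

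$$\Delta_{l_t}(\mathbf{sG})\le C\Lambda\ell^6+\tfrac12\ln n\qquad\text{for all }\mathbf s\ne\mathbf 0 .$$

If the right-hand side is below $l_t\ln2$, then no such $\mathbf{sG}$ is constant, so $\mathbf G$ has full rank. Otherwise, every code satisfies the claimed bound. ∎

Theorems 7, 8, and 12 together determine the exponent.

**Corollary 13 (Optimal exponent).** Let $n\to\infty$ through powers of two, with $l_t=n^{\eta+o(1)}<n$ for a fixed $\eta$, and let

$$1\le l_s\le\max\bigl\{\log_2(n/l_t),\ n(l_t/n)^{7/2}\bigr\}.$$

The least loss $\Delta^\star$ over all binary linear $(n,l_s)$ codes and all coordinate orders satisfies

$$\Delta^\star\le\tfrac12\ln n+o(1)\quad\text{if }\eta<5/9,\qquad\qquad\Delta^\star=n^{(9\eta-5)/4+o(1)}\quad\text{if }\eta>5/9 .$$

For instance, take $l_t=\lfloor n^{2/3}\rfloor$ and a first-order RM subcode of dimension at most $\frac13\log_2n$. Its canonical order loses $n^{2/3+o(1)}$ bits of security, and a secret order loses $O(1)$ bits [4, Sec. VI-A]. Its best public order loses $n^{1/4+o(1)}$ bits.

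## VII. Conclusion

Up to logarithmic factors and an additive constant, a public reading order costs every binary linear code at least $l_t^{9/4}/n^{5/4}$ bits of security. Shuffled dyadic blocks attain this cost, up to logarithmic factors and an additive $\frac12\log_2n$, for the dimensions in Corollary 13.

The constants are not optimized, and the constructions are randomized and depend on $l_t/n$. We have not determined the correct power of $\ell$, or whether the factor $\sqrt n$ in Theorem 7 can be replaced by $1+o(1)$ below the threshold. Theorem 7 also does not cover the RM subcode of full dimension $\log_2n$, although Theorem 8 applies to it.

## Appendix A: Proof of Lemma 3

Since $|1-z_k|\ge4|k|/N$, we have

$$|g_k|^{-2}=1+q|1-z_k|^2/p^2\ge1+8k^2/T^2 .$$

Hence, $|K_k|\le(|g_k|^{-1}-1)^{-1}\le\max\{T^2/k^2,T/|k|\}$. This gives $|K_k|\le T^2/|k|$ and $s_k|K_k|\le w^2$.

Next, $1-|\beta|\ge pq(1-\cos\alpha)\ge cp\alpha^2$ and $|\kappa|\le CT|\alpha|$. In particular, $|k-\kappa|\le3N/4$. Since $\beta z_k=|\beta|e^{2\pi\mathrm i(k-\kappa)/N}$,

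$$|K_k|\le\frac{CT}{|k-\kappa|+T\alpha^2}.\tag{17}$$

Thus, $|K_k|\le C/\alpha^2$, and so $s_k|K_k|\le C\nu^2$.

In the first sum of (4), the resonant terms contribute at most $Cw^2\le CT$. The others contribute at most $CT\ln N\le CTL$ by (17).

For the second sum, (17) bounds the nonresonant sum of $|K_k|^2$ by $CT/\alpha^2$. This suffices if $|\alpha|\ge1/w$. Otherwise, we use

$$s_k\le2\min\{1,w^2(k-\kappa)^2/T^2\}+Cw^2\alpha^2 .$$

The first part contributes at most $C\sum_{i\ge1}\min\{T^2/i^2,w^2\}\le CTw$, and the second at most $CTw^2$.

In the third sum, each resonant term is at most $T^2\cdot C\nu^2$. For the others, use $|k|\le|k-\kappa|+CT|\alpha|$ and $|k-\kappa||K_k|\le CT$. The first two sums then bound their total by $CT^2L+CT^2|\alpha|\nu^2\le CT^2\nu^2L$. ∎

## Appendix B: Proof of Lemma 5

*Moment bounds.* We first show that, for complex coefficients and $r\ge2$,

$$\Bigl\|\sum_ia_ix_i\Bigr\|_r\le C\sqrt r\Bigl(\sum_i|a_i|^2\Bigr)^{1/2},\qquad\Bigl\|\sum_{i,j}a_{ij}(x_ix_j-\mathbb Ex_ix_j)\Bigr\|_r\le Cr\Bigl(\sum_{i,j}|a_{ij}|^2\Bigr)^{1/2},\tag{18}$$

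where the indices range over one period.

Start with independent uniform signs $\varepsilon_i$. In each block, flip a uniformly chosen set of majority entries of the size needed for balance. The result has the law of $x$, and $\Pr\{x_i\ne\varepsilon_i\}\le1/(2\sqrt{b_0})$. The joint law is invariant under permuting or negating any one block. Hence, for $i\ne j$,

$$\mathbb E[\varepsilon_i\mid x]=c_ix_i,\qquad\mathbb E[\varepsilon_i\varepsilon_j\mid x]=c_{ij}(x_ix_j-\mathbb Ex_ix_j).$$

Indeed, the second conditional expectation depends only on $x_ix_j$ and has mean zero. Multiplying by $x_i$ or $x_ix_j$ and taking expectations shows that $c_i,c_{ij}\ge1/2$.

The diagonal terms in (18) vanish. Thus, both sums are conditional expectations of multilinear forms in $\varepsilon$ whose coefficients are at most twice as large. Now (18) follows from Jensen's inequality and the hypercontractive bound $\|f\|_r\le(r-1)^{d/2}\|f\|_2$ for real polynomials of degree $d$ in independent uniform signs [13, Thm. 9.21].

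We take $r=20L$. By Markov's inequality, each form exceeds $e$ times its bound with probability at most $p^{20}$.

*Condition 1.* Let $P$ subtract from a function its mean on each block. Then $\hat x(k)=\langle Pe_k,x\rangle$. Since blocks have length at most $W$, we have $\|Pe_k\|^2\le Cs_k$. Now (18) gives condition 1, and also $\mathbb E|\hat x(k)|^2\le Cs_k/N$.

*Concentration of $Q_j$.* Fix $\alpha$ and $j$. The nonresonant part of $Q_j$ is the quadratic form $\sum_kK_k\langle e_{j-k},x\rangle\langle Pe_k,x\rangle$, summed over nonresonant $k\succ j$. The $e_{j-k}$ are orthonormal. By (4), its squared coefficients therefore sum to

$$N^{-2}\sum_k|K_k|^2\|Pe_k\|^2\le Cp^2\nu^2/T .$$

The resonant part is at most $CLp\nu^2/T$ in absolute value under condition 1, and its expectation obeys the same bound. Since $\nu\le\sqrt T$, (18) gives

$$|Q_j-\mathbb EQ_j|\le CLp\nu/\sqrt T.\tag{19}$$

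The same argument applies to $\overline{K_k}$.

Take a union bound over all frequencies and over a grid of values of $\alpha$ with spacing $p^4$. The total failure probability is below $p^2$. We have $|dK_k/d\alpha|=|K_k(1+K_k)|\le2T^4$ and $\sum_k|\hat x(j-k)\hat x(k)|\le1$. Hence, $Q_j$ and $\mathbb EQ_j$ change by at most $p^2$ between neighboring grid points, while $\nu$ changes by at most a factor of two. Thus, (19) holds for all $\alpha$.

*Condition 3.* Shifting $x$ by $W$ preserves its law and multiplies $Q_j$ by $z_j^W$. Hence, $\mathbb EQ_j=0$ unless $N/W$ divides $j$, and (19) applies.

*Condition 2.* By continuity, assume that $\alpha\ne0$. Let $\gamma(r)=N^{-1}\sum_i\mathbb Ex_ix_{i+r}$. This function is even and $N$-periodic, with $\gamma(0)=1$ and

$$\gamma(r)=-\frac1W\sum_b\frac{\max\{b-|r|,0\}}{b-1}\qquad(0<|r|\le N/2).$$

Here, $b$ runs over the block lengths of one frame, with multiplicity. In particular, $\sum_{r=1}^{W}\gamma(r)=-1/2$. Expanding $K_k=p\zeta\sum_{r\ge1}\beta^{r-1}z_k^r$ gives

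$$\mathbb EQ_0=p\zeta\sum_{r=1}^W\beta^{r-1}\gamma(r)+\frac{p\zeta}{1-\beta^N}\sum_{r=1}^W\gamma(r)\beta^{N-r-1}(1-\beta^r)^2.\tag{20}$$

For $r\le W$, we have $|1-\beta^r|\le\min\{2,w|\alpha|\}\le2|\alpha|\nu$. Also,

$$\frac{|\beta|^{N/2}}{1-|\beta|^N}\le\frac1{N(1-|\beta|)}\le\frac C{T\alpha^2}.$$

Hence, the second term of (20) is at most $Cp\nu^2/T$ in absolute value.

For the first term, we use

$$\sum_{r=1}^{b-1}(b-r)\beta^{r-1}=\frac{\beta^b-1-b(\beta-1)}{(\beta-1)^2},\qquad\beta-1=p(\zeta-1),\qquad\frac\zeta{(\zeta-1)^2}=-\frac1{|\zeta-1|^2}.$$

Its real part is therefore

$$\frac1W\sum_b\Bigl[\frac b{2(b-1)}-\frac{1-\operatorname{Re}\beta^b}{p(b-1)|\zeta-1|^2}\Bigr].\tag{21}$$

The first fractions sum to at most $L$, and the subtracted fractions are nonnegative.

If $|\alpha|\le1$, then $1\le\nu\le w$, so some block length satisfies $\nu/2\le pb\le\nu$. For this block, $c|\alpha|\nu\le b|\arg\beta|\le\pi/2$. Hence, $1-\operatorname{Re}\beta^b\ge c\alpha^2\nu^2$, and its subtracted fraction is at least $c\nu$. If $|\alpha|>1$, then $\nu<1\le L$. In both cases, (21) is at most

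$$(2L-c\nu)/W=\lambda-cp\nu/w .$$

By (3), the second term of (20) and the error in (19) total at most $Cp\nu/(wL)$. For small $p$, this is absorbed by decreasing $c$. ∎
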